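# Lipschitz Regression for All Lipschitz Constants: Near-Linear Time with Monotonicity, Quasipolynomial Size without It

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares isotonic regression under a Lipschitz constraint depends on a slope bound $\lambda$ that is rarely known. Existing algorithms treat one value of $\lambda$ at a time. We study the whole solution path, that is, the fit to $N$ completely ordered points as a function of $\lambda$.

For arbitrary weights and spacings, we show that the path has at most $2N-2$ breakpoints, and we compute all of it deterministically in $O(N\log^2N)$ arithmetic operations. If the monotonicity constraint is dropped, the worst-case number of breakpoints becomes $N^{\Theta(\log N)}$. The lower bound holds for unit weights and unevenly spaced points, and the same order holds for the lasso with a positive definite tridiagonal Gram matrix. As an application, for responses in $[0,1]$, we minimize a validation error exactly over all $\lambda$ in near-linear time and prove a distribution-free oracle inequality for the selected isotonic fit.

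**Keywords** Isotonic regression · Lipschitz constraint · Solution path · Parametric quadratic programming · Lasso

## 1 Introduction

A shape constraint lets one estimate a regression function without choosing a parametric form for it. The simplest such constraint is monotonicity. For completely ordered data, the pool adjacent violators (PAV) algorithm [1] finds the monotone least squares fit in linear time and has no parameter to tune. Its output, however, is a step function.

Yeganova and Wilbur [2] sought a more accurate estimate by also bounding the slope by a constant $\lambda$, and they gave an $O(N^2)$ algorithm, LPAV, for this problem. The estimator has since become a standard tool for learning single-index models [3, 4]. The fastest published algorithm known to us is due to Agarwal, Phillips and Sadri [5] and takes $O(N\log N)$ time. These algorithms all take $\lambda$ as input, and the benefit of the method depends on that choice: $\lambda=0$ gives a constant, while a large $\lambda$ gives back PAV. A related estimator with a data-driven Lipschitz parameter is studied in [6].

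It is therefore natural to ask for the solutions for all $\lambda$ at once. Such paths have linear size for the unweighted one-dimensional fused lasso [7] and for nearly-isotonic regression [8], but they can have exponential size for the general lasso [9]. We know of no previous study of the size of the path for Lipschitz regression.

We show that, with the monotonicity constraint, the entire path costs only a logarithmic factor more than one run of the algorithm of [5]. Without that constraint, no polynomial bound holds. The largest possible number $K(N)$ of affine pieces then satisfies

$$N^{(1/2-o(1))\log_2N}\le K(N)\le N^{(1+o(1))\log_2N}.$$

Growth of this intermediate type is known for parametric shortest paths, through the upper bound of Gusfield [10] and the lower bound of Carstensen [11]. Our proofs share the recursive outline of theirs, but use different counting arguments and constructions.

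Section 2 describes the isotonic path. Section 3 develops the algorithm and gives its pseudocode. Section 4 proves the two bounds on $K(N)$. Section 5 uses the path to choose $\lambda$, and Sect. 6 lists what remains open. Running times count arithmetic operations and comparisons on real numbers at unit cost.

## 2 The Path under the Monotonicity Constraint

Let the data be $\{(s_k,w_k,p_k)\}_{k=1}^N$, with $N\ge2$, $s_1<\dots<s_N$ and $w_k>0$. Following [2], we call $k=1,\dots,N-1$ the *junctions*. Put $d_k=s_{k+1}-s_k$ and $z_k=y_{k+1}-y_k$. For $\lambda\ge0$, let $y(\lambda)$ be the unique solution of

$$\min\ \sum_{k=1}^N w_k(p_k-y_k)^2, \tag{1}$$

$$\text{s.t.}\quad 0\le z_k\le\lambda d_k,\qquad k=1,\dots,N-1. \tag{2}$$

The $d_k$ are arbitrary positive numbers, so junction-dependent slope bounds with a common scale factor are also covered.

For $0\le k\le N$, define

$$W_k=\sum_{m\le k}w_m,\qquad S_k=\sum_{m\le k}w_mp_m,\qquad F_k=\sum_{m\le k}w_my_m,\qquad g_k=F_k-S_k .$$

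Up to a constant factor, $g_k$ is the spring force of [2]. The polygon through the points $(W_k,F_k)$ has slopes $y_k$, so $z_k$ is its change of slope at $W_k$. The standard optimality conditions take the following form.

**Lemma 2.1** *A vector $y$ satisfying $a_k\le z_k\le b_k$ for all $k$ minimizes (1) under these constraints if and only if $g_N=0$ and, at every junction,*

$$g_k>0\ \Rightarrow\ z_k=b_k,\qquad g_k<0\ \Rightarrow\ z_k=a_k .$$

*Proof* In the variables $y_N,z_1,\dots,z_{N-1}$, the feasible set is a box. The objective is convex, and its partial derivatives are $2g_N,-2g_1,\dots,-2g_{N-1}$. □

A *state* labels each junction as *tight*, *free* or *flat*. The free junctions and the indices $0,N$ are the *anchors*. Anchors and tight junctions are *live*. A *block* is an interval $[i,j]$ between consecutive anchors. Let

$$H_k=\sum_{m\text{ a live junction}}d_m\,(W_k-W_m)_+ .$$

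For any sequence $Y$ and $i<j$, write $Y[i,j]_k$ for the value at $W_k$ of the line through $(W_i,Y_i)$ and $(W_j,Y_j)$.

Given a state and $\lambda$, exactly one vector has $z_k=\lambda d_k$ at tight junctions, $z_k=0$ at flat junctions and $g_k=0$ at anchors. Indeed, these conditions prescribe the end values and the changes of slope of $F$ on each block $[i,j]$, and they give

$$F_k=S[i,j]_k-\lambda\bigl(H[i,j]_k-H_k\bigr),\qquad i\le k\le j. \tag{3}$$

The state is *valid* at $\lambda$ if this vector has $g_k\ge0$ at tight junctions, $g_k\le0$ at flat junctions and $0\le z_k\le\lambda d_k$ at free junctions. By Lemma 2.1, the vector of a valid state is $y(\lambda)$.

The labels turn out to change in one direction only. This is an elementary monotonicity property, of the kind studied by Cottle [12] for parametric complementarity problems.

**Theorem 2.1** *There are numbers $0\le\alpha_k\le\beta_k\le\infty$ such that, for every $\lambda\ge0$, the following state is valid: junction $k$ is tight if $\lambda<\alpha_k$, free if $\alpha_k\le\lambda<\beta_k$, and flat if $\lambda\ge\beta_k$.*

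*The path $y(\lambda)$ is piecewise affine with at most $2N-2$ breakpoints, and it equals the PAV solution for large $\lambda$. Given the $\alpha_k$ and $\beta_k$, any $y(\lambda)$ can be computed in $O(N)$ time.*

*Proof* At $\lambda=0$ the solution is constant. Label $k$ tight if $g_k>0$ and flat otherwise. This state is valid at $0$.

Keep a valid state fixed and increase $\lambda$. On a block $[i,j]$, the sequence $G_k=H[i,j]_k-H_k$ is concave as a function of $W_k$. It vanishes at the anchors and is positive at tight junctions. By (3), every $g_k$ is nonincreasing in $\lambda$. At a free junction, $G$ is zero and is nonnegative on both sides, so its change of slope is nonnegative. Hence $z_k$ is nonincreasing there.

Consequently, the conditions $g_k\le0$ at flat junctions and $z_k\le\lambda d_k$ at free junctions never fail. The state remains valid up to the first value of $\lambda$, possibly the current one, at which one of two events occurs:

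- A tight junction has $g_k=0$. We relabel it free and set $\alpha_k=\lambda$.
- A free junction has $z_k=0$. We relabel it flat and set $\beta_k=\lambda$.

In either case, the current vector satisfies the defining equations of the new state, and the new state is valid. Simultaneous events are handled one at a time.

Each junction is relabeled at most twice. We put $\alpha_k=\beta_k=0$ for junctions that start flat, and $\beta_k=\infty$ for those that never become flat. The last state has no tight junction, since its $g_k$ would decrease to zero. The vector of that state is therefore independent of $\lambda$ and satisfies Lemma 2.1 with $a_k=0$, $b_k=\infty$. Thus it is the PAV solution. Finally, (3) can be evaluated for all $k$ in linear time by prefix sums. □

As an illustration, take unit weights, $d_1=d_2=1$ and $p=(1,0,5)$. Both junctions start tight, and $y(\lambda)=(2-\lambda,2,2+\lambda)$. Junction 1 becomes free at $\lambda=1$ and flat at $\lambda=3$. Junction 2 becomes free at $\lambda=9/2$, where the path reaches the PAV solution $(\frac12,\frac12,5)$.

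## 3 Following the Path

Rescanning a block after each event would take quadratic time. We instead maintain the lower convex hulls of the points $(W_k,g_k)$ in a binary tree. Hull trees, and the separating-line test used below, come from Overmars and van Leeuwen [13]. Charging the work to points that move up such a tree goes back to Chazelle [14]. Scheduling the changes of a moving hull follows Basch, Guibas and Hershberger [15]. What is special here is that, although the points move and their velocities change at every event, a live point never leaves a hull.

Fix a valid state and an interval $v\subseteq\{0,\dots,N\}$. A live index $k\in v$ is *exposed in* $v$ if some line through $(W_k,g_k)$ lies on or below all live points of $v$. Let $X_v$ be the set of exposed indices.

The first and last live indices of $v$ are exposed. Since $g\ge0$ at live indices, every anchor in $v$ is also exposed. For $v=\{0,\dots,N\}$, a live index is exposed exactly when $g_k=0$, because $g_0=g_N=0$.

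**Lemma 3.1** *During the process in the proof of Theorem 2.1, an index exposed in $v$ remains exposed in $v$ until it becomes flat.*

*Proof* A relabeling does not change $g$ and creates no live index. It therefore suffices to consider an increase from $\lambda$ to $\lambda'$ under a fixed valid state. Anchors are always exposed, so let $k$ be an exposed tight junction in a block $[i,j]$.

By (3), the increment $g(\lambda')-g(\lambda)$ is convex on $[i,j]$. Add a supporting line of this increment at $W_k$ to the line that exposes $k$ at $\lambda$. The sum $\ell$ passes through $(W_k,g_k(\lambda'))$ and lies on or below the new live points of $v\cap[i,j]$.

Suppose that $v$ contains a live index $m>j$. Then $j\in v$, so $\ell(W_j)\le0\le\ell(W_k)$. It follows that $\ell(W_m)\le0\le g_m(\lambda')$. Indices $m<i$ are treated in the same way. □

Now split $v$ into a left part $v'$ and a right part $v''$, and let $\xi$ be an abscissa separating them. Clearly $X_v\subseteq X_{v'}\cup X_{v''}$. Suppose that we know indices $i\in X_v\cap v'$ and $j\in X_v\cap v''$. Let $i^+$ be the successor of $i$ in $X_{v'}$, and let $j^-$ be the predecessor of $j$ in $X_{v''}$, when these exist. Denote by $\ell$, $\ell'$ and $\ell''$ the lines through the points indexed by $\{i,j\}$, $\{i,i^+\}$ and $\{j^-,j\}$, respectively.

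We call $i^+$ or $j^-$ a *candidate* if its point lies on or below $\ell$. If there is one candidate, it is *selected*. If there are two, we select $i^+$ when $\ell'(\xi)\le\ell''(\xi)$, and $j^-$ otherwise.

**Lemma 3.2**

(a) *Every element of $X_{v'}$ smaller than $i$, and every element of $X_{v''}$ larger than $j$, belongs to $X_v$.*

(b) *If there is no candidate, then $X_v$ has no element strictly between $i$ and $j$. Otherwise, the selected candidate belongs to $X_v$.*

*Proof* (a) Let $k<i$ belong to $X_{v'}$. Subtract a line exposing $i$ in $v$ from a line exposing $k$ in $v'$. The difference is nonnegative at $W_k$ and nonpositive at $W_i$, so it is nonpositive on $v''$. Hence the line exposing $k$ in $v'$ also exposes it in $v$. The other case is symmetric.

(b) The lines $\ell'$ and $\ell''$ support the live points of $v'$ and $v''$, respectively. Thus, if $i^+$ is absent or is not a candidate, all live points of $v'$ to the right of $i$ lie strictly above $\ell$. The symmetric statement holds for $j^-$. A point between $i$ and $j$ that lies strictly above $\ell$ is not exposed. This proves the first assertion.

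Suppose, by symmetry, that $i^+$ is selected. Then $\ell'\le\ell$ to the right of $W_i$. We check that $\ell'$ lies on or below every live point $m$ of $v''$.

- If $m\ge j$, the point lies on or above $\ell$, because $j$ is exposed in $v$.
- If $m<j$ and $j^-$ is not a candidate, the point lies above $\ell$, as just shown.
- If $m<j$ and $j^-$ is a candidate, the point lies on or above $\ell''$. We have $\ell''\ge\ell'$ at $\xi$ and at $W_j$, hence also at $W_m$.

Therefore $\ell'$ exposes $i^+$ in $v$. □

We can also predict when a candidate will appear. If $i<m<j$, the index $m$ is live, and no anchor lies strictly between $i$ and $j$, then (3) gives

$$g_m-g[i,j]_m=\bigl(S[i,j]_m-S_m\bigr)-\lambda\bigl(H[i,j]_m-H_m\bigr),\qquad H[i,j]_m-H_m>0. \tag{4}$$

The algorithm uses a balanced binary tree with leaves $0,\dots,N$. Each node $v$ stores a sorted list $U_v$, intended to equal $X_v$, and a buffer of indices recently inserted in the lists of its children. Each internal node and each free junction has an *alarm*, the value of $\lambda$ at which it must next be examined. The alarm of a free junction $k$ is the first value, from the current one on, at which $z_k=0$ under the current state. It is $\infty$ if there is no such value.

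The lists and the set of anchors are stored in balanced search trees, and the alarms in a priority queue. We also maintain prefix sums of $d_m$ and $d_mW_m$ over the live junctions in a binary tree. By (3), any $H_k$, $g_k$ or $z_k$ is then available in $O(\log N)$ time. The steps are listed in Sect. 3.1.

**Theorem 3.1** *For every instance of (1), (2), the path algorithm computes numbers $\alpha_k,\beta_k$ as in Theorem 2.1 in $O(N\log^2N)$ time and $O(N\log N)$ space. No general position assumption is needed.*

*Proof* We argue by induction over the execution. The state is valid at the current $\lambda$, and $U_v\subseteq X_v$ for every $v$. By Lemma 3.1, this inclusion is preserved between updates. Moreover, $U_v\subseteq U_{v'}\cup U_{v''}$ for the children $v',v''$ of $v$. A junction becomes free only after entering the list of the root, so it belongs to the list of every node containing it.

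Call an alarm *due* if it is at most the current $\lambda$. We claim that $U_v=X_v$ whenever no node in the subtree of $v$ has a due alarm. This is clear for leaves. We prove it for an internal node by induction on height.

First consider a refresh of $v$ in Step 4. By the tie rule of Step 3, the lists of its children are correct. Before the buffered insertions, $U_v$ consisted of an initial part of $U_{v'}$ and a final part of $U_{v''}$. Steps 4A and 4B restore this form, and by Lemma 3.2(a) they insert only exposed indices. By Lemma 3.2(b), Step 4C then ends with $U_v=X_v$. If one child has no live index, the same conclusion is immediate.

Now consider a later moment at which no alarm in the subtree is due. Since the last refresh of $v$, the lists of its children have not changed and no index of $v$ has become flat, because either change would have made its alarm due. If one child is empty, $U_v$ is therefore still correct. Otherwise, the indices $i,j,i^+,j^-$ are unchanged, no anchor lies strictly between $i$ and $j$, and $H$ has changed on $v$ only by an affine function. The expressions (4) used to set the alarm thus still hold, and there is no candidate. Lemma 3.2 gives $U_v=X_v$, which proves the claim.

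The same argument applies at values of $\lambda$ between consecutive alarms, as long as the state is valid. If a tight junction reached $g_k=0$ before the next alarm, it would belong to the list of the root at the first such value. That list contains only anchors, so this cannot happen. No free junction reaches $z_k=0$ before its own alarm. Hence the state stays valid until the next alarm, and the algorithm carries out the process of Theorem 2.1.

It remains to count operations. Each index belongs to $O(\log N)$ nodes. It enters and leaves each of their lists at most once, so there are $O(N\log N)$ list changes. Apart from initialization, every refresh is caused by a deletion from its node, by an insertion in a child, or by the appearance of a candidate. In the last case, the refresh itself makes an insertion. There are therefore $O(N\log N)$ refreshes. Each takes $O(\log N)$ time, plus $O(\log N)$ per buffered or inserted index. The relabelings take $O(\log N)$ further time each. □

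### 3.1 Path Algorithm

Step 1. Set $\lambda:=0$ and form the initial state of Theorem 2.1. Set $\alpha_k:=\beta_k:=0$ for flat junctions and $\beta_k:=\infty$ for the others. Store each live index in its leaf, leave all other lists empty, and set the alarm of every internal node to $0$.

Step 2. While some alarm is finite, perform Steps 3–5.

Step 3. Choose the earliest alarm and set $\lambda$ to its value. In a tie, take nodes before junctions, and nodes of smaller height first.

Step 4. If the alarm belongs to a node $v$ with children $v',v''$, refresh $v$:

- Step 4A. Insert in $U_v$ the first element of $U_{v'}$ and the last element of $U_{v''}$, if they exist and are missing. Set $i:=\max(U_v\cap v')$ and $j:=\min(U_v\cap v'')$, when defined.
- Step 4B. Insert the buffered indices of $v'$ smaller than $i$ and those of $v''$ larger than $j$. Empty the buffer.
- Step 4C. If one child list is empty, walk along the other from $i$ or $j$ and insert its remaining elements. Otherwise, while there is a candidate, insert the selected one and let it replace $i$ or $j$.
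- Step 4D. Set the alarm of $v$ to the smallest zero of (4) over $m\in\{i^+,j^-\}$. Use $\infty$ if neither index exists or a child list is empty.
- Step 4E. If $v$ is not the root and $U_v$ has grown, place the new indices in the buffer of the parent and set the alarm of the parent to $\lambda$.
- Step 4F. If $v$ is the root, relabel each newly inserted junction $k$ as free, set $\alpha_k:=\lambda$, and recompute the alarms of $k$ and the neighboring free junctions.

Step 5. If the alarm belongs to a free junction $k$:

- Step 5A. Relabel $k$ as flat, set $\beta_k:=\lambda$, discard its alarm and update the prefix sums.
- Step 5B. Delete $k$ from all lists, and set the alarms of the internal nodes containing $k$ to $\lambda$.
- Step 5C. Recompute the alarms of the neighboring free junctions.

## 4 The Path without the Monotonicity Constraint

We now replace (2) by the Lipschitz constraint alone,

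$$|z_k|\le\lambda d_k,\qquad k=1,\dots,N-1. \tag{5}$$

Let $K(N)$ be the largest number of affine pieces of the solution path of (1), (5) over all data sets of size $N$.

At the solution, $g_0=g_N=0$ and $y_k=p_k+(g_k-g_{k-1})/w_k$. Hence $z=q-Qg$, where

$$q_k=p_{k+1}-p_k,\qquad (Qg)_k=\frac{g_k-g_{k-1}}{w_k}-\frac{g_{k+1}-g_k}{w_{k+1}} .$$

The matrix $Q$ is symmetric, positive definite and tridiagonal, of order $n=N-1$. The conditions of Lemma 2.1 become

$$|z_k|\le\lambda d_k,\qquad z_k=\lambda d_k\operatorname{sign}g_k\ \text{ whenever } g_k\ne0 . \tag{6}$$

These are the optimality conditions of the lasso problem

$$\min_{g\in\mathbb R^n}\ \tfrac12g^TQg-q^Tg+\lambda\sum_{k=1}^n d_k|g_k| . \tag{7}$$

The paths of $y$ and $g$ have the same pieces. Rescaling the variables removes the factors $d_k$ and keeps the matrix tridiagonal, so (7) is a lasso in the usual sense.

For the upper bound we use Sauer's lemma [16]. It states that a family of binary vectors of length $r$, in which no three coordinates take all eight combinations of values, has at most $1+r+\binom r2$ members. The alternation excluded in the proof is the one that defines the ABA-free set systems of [17].

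**Theorem 4.1** *For every symmetric positive definite tridiagonal $Q$ of order $n$, every $q$ and all $d_k>0$, the solution path of (7) has at most $3\cdot2^{h^2+2h}$ affine pieces, where $h=\lceil\log_2n\rceil$. In particular, $K(N)\le N^{\log_2N+O(1)}$.*

*Proof* By changing the signs of variables successively, we may assume that the off-diagonal entries of $Q$ are nonpositive. Let $I$ be an interval of indices. Call $g\in\mathbb R^n$ a *local solution* on $I$ at $\lambda$ if (6), with $z=q-Qg$, holds for all $k\in I$. Its *pattern* is $(\operatorname{sign}g_k)_{k\in I}$.

We first show that at most $4|I|^2$ patterns occur at a fixed $\lambda$. Let $g,g'$ be local solutions and put $D=g-g'$. If $D_m>0$ with $m\in I$, then $g_m>0$ or $g'_m<0$. In either case, (6) gives $z_m\ge z'_m$, that is, $(QD)_m\le0$.

Suppose that $D_i<0$, $D_j>0$ and $D_k<0$ for some $i<j<k$ in $I$. Let $R$ be the maximal interval containing $j$ on which $D$ is positive. Then $R\subset I$, and $D\le0$ at both neighbors of $R$. Hence

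$$0\ge\sum_{m\in R}D_m(QD)_m\ge D_R^TQ_{RR}D_R>0,$$

a contradiction.

Encode a pattern by the $2|I|$ indicators of $g_k>0$ and $g_k\ge0$. The two indicators of one index cannot take all four combinations of values. Three indicators with distinct indices $i<j<k$ cannot take both $(0,1,0)$ and $(1,0,1)$, by the preceding paragraph. Sauer's lemma therefore bounds the number of patterns by $2|I|^2+|I|+1\le4|I|^2$.

Now let $\lambda$ vary. For a fixed pattern $\pi$, all conditions on $(\lambda,g)$ are linear equations or inequalities, some of them strict. The values of $\lambda$ at which $\pi$ occurs thus form an interval $J(\pi)$. Let $P_r$ be the largest number of patterns that occur, over all $\lambda$, on an interval of at most $2^r$ indices. Then $P_0\le3$.

Split such an interval into two parts of at most $2^{r-1}$ indices each. A pattern on it is a pair $(\pi',\pi'')$ with $J(\pi')\cap J(\pi'')\ne\emptyset$. Choose one point in each nonempty intersection, and shrink every $J$ to the convex hull of the chosen points it contains. The intervals are now compact, and the same pairs intersect.

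In an intersecting pair, one interval contains the left endpoint of the other. There are at most $2P_{r-1}$ left endpoints. By the first part of the proof, each lies in at most $4^r$ intervals of the other family. Thus $P_r\le2^{2r+1}P_{r-1}$, and $P_h\le3\cdot2^{h^2+2h}$.

On the full index set, the only local solution is the minimizer of (7). Its graph over $J(\pi)$ is convex, so it is affine on $J(\pi)$. □

For the lower bound, we first build an auxiliary system that is evaluated from left to right. A *circuit* on a finite interval $I$ of integers has one *switch* at each $x\in I$. The switch has a strength $e_x>0$ and a threshold $\theta_x(t)$, which is an affine function of a time $t$. At time $t$, the *load* at a real position $x$ is

$$L_t(x)=\sum_{x'\text{ on}}e_{x'}(x-x')_+ .$$

The switch at $x$ is on if $L_t(x)>\theta_x(t)$, and off otherwise. This rule determines the switches successively, because $L_t(x)$ involves only switches to the left of $x$. The time $t$ is *regular* if $L_t(x)\ne\theta_x(t)$ for all $x\in I$.

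The *output* of the circuit is the affine function $x\mapsto\sum_{x'\text{ on}}e_{x'}(x-x')$. It agrees with the load to the right of $I$. Given an affine function $A$ and a finite set $T$, we say that the circuit *tracks $A$ on $T$* if every $t\in T$ is regular and the output at $t\in T$ is $tA+B$, for an affine function $B$ independent of $t$.

The next lemma shows that two circuits and $2m$ further switches can track on $m$ times as many values. The first circuit measures how far $t$ lies past the nearest old time. The extra switches respond to this remainder, and the second circuit cancels the unwanted part of the output of the first.

**Lemma 4.1** *Let $m_1,m_2,\dots$ be positive integers, and put $n_0=0$ and $n_r=2n_{r-1}+2m_r$. Consider finitely many pairs $(I,A)$, where $I$ consists of $n_r$ consecutive integers and the affine function $A$ has no zero in the convex hull of $I$. There is one set $T\subset(0,\infty)$ of $m_1\cdots m_r$ times such that, for each pair, some circuit on $I$ tracks $A$ on $T$.*

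*Proof* For $r=0$ the circuits are empty, and we take $T=\{1\}$ and $B=-A$.

Let $r\ge1$ and $m=m_r$, and consider one pair $(I,A)$. Divide $I$ into a left part $I_1$ of size $n_{r-1}$, a middle part

$$a_1<\dots<a_m<b_1<\dots<b_m,$$

and a right part $I_2$ of size $n_{r-1}$. Thus $b_i=a_i+m$. For a number $\delta>0$ to be fixed later, give the middle switches the strengths

$$e_{a_i}=\frac{\delta|A(b_i)|}{m},\qquad e_{b_i}=\frac{\delta|A(a_i)|}{m}.$$

Let $\sigma$ be the sign of $A$ on $I$. Evaluating both sides at $a_i$ and $b_i$ shows that

$$\sigma\bigl(e_{a_i}(x-a_i)-e_{b_i}(x-b_i)\bigr)=\delta A(x)\qquad\text{for all }x. \tag{8}$$

Whichever middle switches are on, they contribute at most $C\delta$ to the load at any point of $I$, where $C$ depends only on $I$, $m$ and $A$. Define

$$A_1(x)=\sigma\kappa\bigl(x-a_m-\tfrac12\bigr),\qquad A_2=A-A_1,$$

where $\kappa>4C$ and $\kappa>2\max_I|A|$. Then $A_1$ has no zero in the convex hull of $I_1$, and $A_2$ has none in the convex hull of $I_2$. Neither function depends on $\delta$.

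Apply the induction hypothesis to all the pairs $(I_1,A_1)$ and $(I_2,A_2)$ obtained in this way. We get a common set $T'$ and circuits with outputs $\tau A_1+B_1$ and $\tau A_2+B_2$ at $\tau\in T'$. Assemble a circuit on $I$ as follows:

- On $I_1$, use the first circuit unchanged.
- At $x\in\{a_i,b_i\}$, use the threshold $\theta_x(t)=\bigl(t-(i-\frac12)\delta\bigr)A_1(x)+B_1(x)$.
- On $I_2$, use the second circuit, with $tA_1(x)+B_1(x)$ added to the threshold at $x$.

Let

$$T=\{\tau+j\delta:\ \tau\in T',\ 1\le j\le m\}.$$

For small $\delta$, these times are distinct. We evaluate the three parts at $t=\tau+j\delta$.

Since $\tau$ is regular for the first circuit, for small $\delta$ its switches take the same positions at $t$ as at $\tau$, with strict inequalities. Their output is $\tau A_1+B_1$.

At $x\in\{a_i,b_i\}$, the load minus the threshold is therefore

$$\bigl(i-j-\tfrac12\bigr)\delta A_1(x)+\rho,\qquad |\rho|\le C\delta .$$

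The first term has absolute value at least $\kappa\delta/4>C\delta$, so it decides the sign. If $\sigma=1$, then $a_i$ is on exactly when $i\le j$, and $b_i$ is on exactly when $i>j$. If $\sigma=-1$, both statements are reversed. By (8), the output of the middle part is $j\delta A+B_0$, where $B_0$ is independent of $\tau$ and $j$.

At $x\in I_2$, the load from the first two parts differs by $O(\delta)$ from the amount added to the threshold. The original threshold at $t$ also differs by $O(\delta)$ from its value at $\tau$. Since $\tau$ is regular for the second circuit, induction from left to right shows that, for small $\delta$, its switches take the same positions as at $\tau$, again with strict inequalities. Their output is $\tau A_2+B_2$.

Thus $t$ is regular, and the total output is

$$\tau(A_1+A_2)+j\delta A+B_0+B_1+B_2=tA+(B_0+B_1+B_2).$$

We have imposed only finitely many smallness conditions, so one $\delta$ serves all the pairs. □

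**Theorem 4.2** *If $h\ge1$ and $N\ge h2^{h+2}+2$, there is a data set of $N$ distinct points with unit weights for which the path of (1), (5) has at least $2^{h(h+1)/2-1}$ affine pieces. Consequently,*

$$K(N)\ge N^{(1/2-o(1))\log_2N}.$$

*Proof* Apply Lemma 4.1 with $m_r=2^r$ and $A\equiv1$. It gives a circuit on $\{1,\dots,n\}$, with $n=h2^{h+1}$, whose output is $t+B$ on a set $T$ of $2^{h(h+1)/2}$ positive times. Write its thresholds as $\theta_x(t)=u_xt+v_x$. By assumption, $N\ge2n+2$.

Junction $2x$ will represent switch $x$. For $t\in T$, put $\zeta_{2x}=e_x/4$ if this switch is on, and $\zeta_{2x}=-e_x/4$ otherwise. Call the other junctions *auxiliary*. They will receive values $\zeta_k$ independent of $t$. Then

$$\Phi_k(t):=\sum_{j<k}\zeta_j\,(k-j)=L_t(k/2)+C_k,$$

where $C_k$, the value of the sum when all switches are off, is independent of $t$.

The coefficient of $\zeta_{k-1}$ in this sum is 1. We can therefore choose $\zeta_1,\zeta_3,\dots,\zeta_{2n-1}$ successively so that $C_{2x}=-v_x$ for $1\le x\le n$. Put $\zeta_k=1$ for $2n<k<N-1$, and choose $\zeta_{N-1}$ so that $C_N=-B(N/2)$. Set $S_0=0$, $S_{2x}=u_x$ and $S_N=1$. For $t\in T$, we obtain

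$$\Phi_{2x}(t)-tS_{2x}=L_t(x)-\theta_x(t),\qquad \Phi_N(t)-tS_N=0. \tag{9}$$

By regularity, the first quantity is nonzero and has the sign of $\zeta_{2x}$.

Now perturb $\zeta_1,\zeta_3,\dots,\zeta_{2n-1}$ slightly, readjusting $\zeta_{N-1}$ to keep the second equation in (9). The signs are preserved. Since $\zeta_{N-1}$ is a nonconstant affine function of the perturbed values, we can make all auxiliary $\zeta_k$ nonzero. At each auxiliary junction, choose $S_k$ of large absolute value and of sign opposite to $\zeta_k$. Then $\Phi_k(t)-tS_k$ has the sign of $\zeta_k$ at every junction and for every $t\in T$.

Define the data by $w_k=1$, $p_k=S_k-S_{k-1}$ and $d_k=|\zeta_k|>0$. They do not depend on $t$. For $t\in T$ and $\lambda=1/t$, the vector $y_k=\lambda\sum_{j<k}\zeta_j$ has

$$z_k=\lambda\zeta_k,\qquad g_k=\lambda\bigl(\Phi_k(t)-tS_k\bigr).$$

By Lemma 2.1, it solves (1), (5).

Hence, at each of these $|T|$ values of $\lambda$, the vector $z/\lambda$ is a vertex of the box $\prod_k[-d_k,d_k]$. These vertices are distinct, because the outputs $t+B$ are distinct. On one affine piece of the path, $z/\lambda$ stays on a line, and a line contains at most two vertices of a box. There are therefore at least $|T|/2$ pieces. Finally, the largest admissible $h$ is $(1-o(1))\log_2N$. □

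Theorems 4.1 and 4.2 give $K(N)=N^{\Theta(\log N)}$. Through (7), they also show that the worst-case path size of the lasso with a positive definite tridiagonal Gram matrix of order $n$ is $n^{\Theta(\log n)}$.

Uneven spacing is necessary in Theorem 4.2. Suppose that all $w_k$ and $d_k$ equal 1, and cut the solution at the zeros of $g$. On a resulting segment of $m$ points, $y_k$ is the mean of the data on that segment plus $\lambda r/m$, for an integer $r$ with $|r|\le N^2$. The graphs of all coordinates thus lie on $O(N^4)$ lines, and the number of breakpoints is polynomial.

## 5 Choosing the Lipschitz Constant

We return to the isotonic problem and to the application suggested in [2], the conversion of scores into probabilities. Suppose that the training responses $p_k$ lie in $[0,1]$. Then $y(\lambda)\in[0,1]^N$, because clipping preserves (2) and does not increase (1). Let $f_\lambda$ interpolate the points $(s_k,y_k(\lambda))$ linearly and be constant beyond the first and last of them.

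Let $(s,p)$ be a random pair with $p\in[0,1]$, and put

$$\mu(s)=\mathbb E[p\mid s],\qquad R(f)=\mathbb E\bigl(f(s)-\mu(s)\bigr)^2 .$$

We assume neither monotonicity nor smoothness of $\mu$. Take $M$ independent copies of $(s,p)$, independent of the training data. Let $\hat\lambda$ minimize the squared error of $f_\lambda$ on this validation sample over all $\lambda\ge0$.

The statistical argument below is the usual one for sample splitting [18, Chap. 7]. Theorem 2.1 allows us to apply it to the whole path, with no grid for $\lambda$ and no condition on the spacings.

**Theorem 5.1** *A minimizer $\hat\lambda$ can be computed exactly in $O(N\log^2N+M\log N)$ time. For all $\varepsilon,\eta\in(0,1]$, conditionally on the training data, with probability at least $1-\eta$,*

$$R(f_{\hat\lambda})\le(1+\varepsilon)\min_{\lambda\ge0}R(f_\lambda)+\frac{54\ln(8NM/\eta)}{\varepsilon M}. \tag{10}$$

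*Proof* The validation error has the form $\sum_{k<N}V_k(y_k,y_{k+1})$, where the quadratic polynomials $V_k$ can be found in $O(N+M\log N)$ time.

In a balanced binary tree on the junctions, let each node $v$ store two objects. The first is the sum $D_v$ of $d_k$ over its tight junctions. The second is the quadratic polynomial $V_v(x,\lambda)$ obtained from $\sum_{k\in v}V_k$ by starting at the value $x$ and increasing by $\lambda d_k$ at tight junctions and by $0$ elsewhere. Since

$$V_v(x,\lambda)=V_{v'}(x,\lambda)+V_{v''}(x+\lambda D_{v'},\lambda),$$

a relabeling or an interval query takes $O(\log N)$ time.

Together with (3), this gives the contribution of the interior of any block, or of any free junction, as a quadratic in $\lambda$. Each event changes only $O(1)$ of these contributions. We can thus maintain their sum during the path algorithm and minimize it on each piece in constant time.

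To prove (10), note that by Theorem 2.1 the image of the path is a union of at most $2N$ line segments in $[0,1]^N$. Divide each into $M$ equal parts. This gives at most $4NM$ functions, one of which lies within uniform distance $1/M$ of any given $f_\lambda$.

For a function $f$ with values in $[0,1]$, let

$$Z_f=(f(s)-p)^2-(\mu(s)-p)^2,$$

and let $\bar Z_f$ be its validation average. We have $|Z_f|\le1$, $\mathbb EZ_f=R(f)$ and $\mathbb EZ_f^2\le4R(f)$. Put $x=\ln(8NM/\eta)\ge2$ and $\gamma=\varepsilon/3$. Bernstein's inequality and a union bound show that, with probability at least $1-\eta$, all of our finitely many functions satisfy

$$|\bar Z_f-R(f)|\le\sqrt{\frac{8R(f)x}{M}}+\frac{4x}{3M}\le\gamma R(f)+\frac{3x}{\gamma M}.$$

Changing $f$ uniformly by at most $1/M$ changes each of $\bar Z_f$ and $R(f)$ by at most $2/M$. Hence, on the same event,

$$|\bar Z_{f_\lambda}-R(f_\lambda)|\le\gamma R(f_\lambda)+\frac{6x}{\gamma M}\qquad\text{for all }\lambda\ge0 .$$

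Since $\hat\lambda$ minimizes $\bar Z_{f_\lambda}$, we get

$$(1-\gamma)R(f_{\hat\lambda})\le(1+\gamma)R(f_\lambda)+\frac{12x}{\gamma M}$$

for every $\lambda$. Dividing by $1-\gamma\ge2/3$ gives (10). □

The minimum in (10) is over fits to the same training sample, and it includes the linearly interpolated PAV estimate. Up to the factor $1+\varepsilon$ and the remainder term, the selected fit is therefore as accurate as PAV and as accurate as LPAV with the best possible constant.

## 6 Concluding Remarks

For completely ordered data and squared error, the Lipschitz constant of an isotonic fit need not be fixed in advance. Two numbers per junction describe all the solutions, these numbers can be computed in $O(N\log^2N)$ time, and a validation error can then be minimized exactly. The monotonicity constraint is what makes this possible in the worst case: without it, the path can be superpolynomially long, although it is always quasipolynomially bounded.

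Two quantitative questions remain open. We do not know whether the isotonic path can be computed in $O(N\log N)$ time. We have also determined the coefficient of $\log_2N$ in the exponent of $K(N)$ only up to a factor of two.
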